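\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pdim}{\operatorname{Pdim}}
\newcommand{\Err}{\mathrm{Err}_n}

\title{Exact Error Rates for Sieve and Deep Neural Network Estimators under Arbitrary $\beta$-Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the worst-case error of sieve estimators with dependent data, up to constant factors, for every sequence of $\beta$-mixing coefficients. For a sieve of pseudo-dimension $V$ and $n$ possibly nonstationary observations, the stochastic part of the squared $L^2$-error is at most a constant multiple of
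\[
\frac Vn\sum_{j\ge1}\log_+\frac{e\,n\,\beta(j-1)}{jV},\qquad \beta(0):=1 .
\]
For one fixed class of pseudo-dimension at most $V$, no estimator does better, even with stationary data. The upper bound sharpens the main theorem of Brown (2024) under its own conditions. If $\beta(j)\le j^{-\gamma}$, it gives $(V/n)^{\gamma/(1+\gamma)}$ with no logarithm, in place of $Vn^{-\gamma/(1+\gamma)}$ times logarithms. Under exponential mixing, a squared logarithm turns out to be necessary. We obtain faster rates for fully connected and convolutional networks with unrestricted weights. For fixed-width networks, we find the exact order of the least-squares risk on H\"older balls under every mixing rate.
\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) are commonly fitted to time series by minimizing an average loss with no constraint on the weights. Brown (2024), extending the i.i.d.\ analysis of Farrell, Liang and Misra (2021), gave a general theory for this practice.\footnote{Result numbers refer to the revised version of that paper, which includes convolutional networks.} The main theorem there applies to any sieve of pseudo-dimension $V$, to a broad family of losses, and to nonstationary, unbounded, $\beta$-mixing data. Its stochastic error is $aV\log(n)/n$, where the block length $a$ must make $n\beta(a)\log(n)/a$ small. This is $V\log^2(n)/n$ under exponential mixing, and $Vn^{-\gamma/(1+\gamma)}$ times logarithms when $\beta(j)\le j^{-\gamma}$. Whether these orders are correct was left open.

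Several other bounds are available. Yu (1994) and Barrera and Gobet (2021) transfer i.i.d.\ inequalities by working at one separation lag. Kurisu, Fukami and Koike (2025) treat nonstationary regression through sup-norm entropy. The closest work on slow mixing is that of Deb and Mukherjee (2024). They balance the mixing coefficient against the entropy, which gives better powers of $n$ than requiring all blocks to be coupled successfully. Their inequalities assume stationarity and bracketing entropy bounds, which pseudo-dimension does not supply. Even for a class with entropy $V\log n$, this balance gives $(V\log(n)/n)^{\gamma/(1+\gamma)}$. Ziemann et al.\ (2024) and Brock and Nagler (2026) obtain leading terms of i.i.d.\ order under extra assumptions, namely comparability of norms on the class and, in the second paper, summable $\rho$-mixing coefficients. We know of no earlier result that identifies the optimal error as a function of the pseudo-dimension and the $\beta$-mixing sequence.

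This paper identifies it. Theorem~\ref{t:upper} bounds the theoretical and empirical errors by the sum in the abstract, under Brown's conditions and with no assumption on how the coefficients decay. It also separates the cost of confidence from the cost of complexity. Theorem~\ref{t:lower} gives a matching lower bound for all estimators. The constants do not depend on $n$, $V$ or the mixing sequence, so the two theorems settle the logarithmic factors as well as the powers.

The upper bound uses all dyadic block lengths at once. Each long block is assigned to the shortest length at which it can be decoupled, and entropy at that length is paid only on the few blocks assigned to it. The lower bound hides a path in a tree whose levels are observed in runs of different lengths. A class of dimension one can then incur the costs of all these lengths together.

We then apply the results to networks. Corollary~\ref{c:dnn} improves the power of $n$ in Brown's polynomial-mixing results for fully connected and convolutional architectures. Theorem~\ref{t:dnn} gives matching upper and lower bounds for least squares over fixed-width networks. It shows that this estimator attains the rate of Stone (1982), uniformly over a mixing class, exactly when the class contains only finitely dependent processes.

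Section~\ref{s:gen} contains the general results. Sections~\ref{s:fc} and~\ref{s:conv} treat the two kinds of network, and Section~\ref{s:sum} concludes. The three theorems are proved in the appendices.

\paragraph{Notation}
We write $\log_+u=\max\{\log u,0\}$, with $\log_+0=0$. The relation $u\lesssim v$ means $u\le Cv$ for a constant $C$, and $u\asymp v$ means that both $u\lesssim v$ and $v\lesssim u$ hold. Constants may change from line to line. Total variation distance is the supremum of the difference over events. The variables $\varepsilon_i$ are independent fair signs, independent of everything else.

\section{General results for sieve estimators}\label{s:gen}

\subsection{Estimation setting}

We observe $Z_t=(Y_t,X_t)\in\R\times\R^d$ for $t=1,\dots,n$, and do not assume stationarity. Let $\beta(j)$ be the maximum, over $k$, of the total variation distance between the joint law of $(Z_t)_{t\le k}$ and $(Z_t)_{t\ge k+j}$ and the product of their laws.\footnote{This is the usual coefficient, and the one used in Brown's proof. The definition printed there takes the supremum over $k$ inside an expectation, which can only increase it. Our lower bounds refer to the usual coefficient.} A \emph{mixing envelope} is any nonincreasing $b:\{0,1,2,\dots\}\to[0,1]$ with $b(0)=1$. We write $\beta\le b$ if $\beta(j)\le b(j)$ for all $j\ge1$. One may always take $b(j)=\beta(j)$.

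Given a loss $q$, integrable at each function under consideration, put
\[
Q_n(f)=\frac1n\sum_{t=1}^n q(Z_t,f),\qquad
\|f\|^2=\frac1n\sum_{t=1}^n\int f^2\,dP_{X_t},\qquad
\|f\|_n^2=\frac1n\sum_{t=1}^n f(X_t)^2 .
\]
The target is $f_0$ and the sieve is $\F_n$. The estimator is any $\hat f\in\F_n$ with
\begin{equation}\label{e:erm}
Q_n(\hat f)\le\inf_{f\in\F_n}Q_n(f)+\theta_n ,
\end{equation}
where $\theta_n\ge0$ may be random. We assume that $\hat f$ is measurable and that $\F_n$ is \emph{separable}: every member is the pointwise limit of a sequence from one countable subclass. For networks, rational weights provide such a subclass. The pseudo-dimension $\Pdim(\F_n)$ is the VC dimension of the sets $\{(x,y):f(x)>y\}$, $f\in\F_n$.

The following are Brown's two conditions. We need the first only on average over $t$, and we use one letter for the envelope and the Lipschitz constant.

\begin{condition}[Curvature]\label{c:curv}
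There are $c_1\in(0,1]$ and $c_2>0$ such that, for all $f\in\F_n$,
\[
c_1\|f-f_0\|^2\le \E[Q_n(f)-Q_n(f_0)]\le c_2\|f-f_0\|^2 .
\]
\end{condition}

\begin{condition}[Envelope and Lipschitz]\label{c:lip}
There are a Borel set $\mathcal Z_n=\mathcal Y_n\times\mathcal X_n$ and $K_n\ge1$ such that, for all $z=(y,x)\in\mathcal Z_n$ and $f,f'\in\F_n\cup\{f_0\}$,
\[
|f(x)|\le K_n,\qquad |q(z,f)-q(z,f')|\le K_n|f(x)-f'(x)| .
\]
\end{condition}

Define the tail event, the truncation error and the approximation error by
\[
\mathcal E_n=\bigcup_{t\le n}\{Z_t\notin\mathcal Z_n\},\qquad
\tau_n=\max_{t\le n}\sup_{f\in\F_n\cup\{f_0\}}\E\big[|q(Z_t,f)|\one\{Z_t\notin\mathcal Z_n\}\big],\qquad
\alpha_n=\inf_{f\in\F_n}\|f-f_0\|^2 .
\]
We bound both errors at once through $\Err=\max\{\|\hat f-f_0\|^2,\|\hat f-f_0\|_n^2\}$.

\subsection{Nonasymptotic error bounds}

For a mixing envelope $b$ and $0<x\le1$, define
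\begin{equation}\label{e:Psi}
\Psi_b(x)=x\sum_{j\ge1}\log_+\frac{e\,b(j-1)}{jx}.
\end{equation}

\begin{theorem}\label{t:upper}
Suppose Conditions~\ref{c:curv} and~\ref{c:lip} hold, $\beta\le b$, and $\Pdim(\F_n)\le V$ for an integer $1\le V\le n$. There is a constant $C$, depending only on $c_1$ and $c_2$, such that every $\hat f$ satisfying \eqref{e:erm} has the following properties.
\begin{enumerate}
\item[(i)] $\E[\Err\one_{\mathcal E_n^c}]\le C\big\{K_n^2\Psi_b(V/n)+\alpha_n+\tau_n+\E\theta_n\big\}$.
\item[(ii)] For every $a\in\N$ and $\delta\ge1$,
\[
\P\Big(\Err>C\Big\{K_n^2\Big[\Psi_b(V/n)+\frac{a\delta}{n}\Big]+\alpha_n+\tau_n+\theta_n\Big\}\Big)
\le e^{-\delta}+\frac{n\,b(a)}{a\delta}+\P(\mathcal E_n).
\]
\end{enumerate}
\end{theorem}

The function $\Psi_b$ has the following orders in the standard cases.
\begin{center}
\begin{tabular}{ll}
\hline
$b(j)$ for $j\ge1$ & order of $\Psi_b(x)$\\
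\hline
$0$ & $x\log(e/x)$\\
$\one\{j<m\}$, where $m\le1/x$ & $mx\log(e/(mx))$\\
$\exp(-cj^\gamma)$ & $x\log^{1+1/\gamma}(e/x)$\\
$j^{-\gamma}$ & $x^{\gamma/(1+\gamma)}$\\
\hline
\end{tabular}
\end{center}
In the third row, the number of nonzero terms of \eqref{e:Psi} is of order $\log^{1/\gamma}(e/x)$, and a fixed fraction of them are of order $\log(e/x)$. In the last row, the $j$th term is $(1+\gamma)\log_+(u_j/j)$ with $u_j\asymp x^{-1/(1+\gamma)}$ uniformly in $j$. The sum is then of order $x^{-1/(1+\gamma)}$, since $\int_0^u\log(u/s)\,ds=u$.

\begin{remark}[Comparison with Brown's theorem]
Theorem 1 of Brown (2024) assumes $\beta(a)<a/n$. With $b=\beta$, the terms of \eqref{e:Psi} with $j\ge3a$ then vanish, so $\Psi_b(V/n)\le3aV\log(en/V)/n$. Also, $\alpha_n$ is at most a constant times the sum of the approximation and truncation terms used there. Part (ii) therefore implies that theorem.

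The gain is largest under slow mixing. Let $b(j)=j^{-\gamma}$ and $\eta\in(0,1)$. Take $\delta=\log(3/\eta)$ and $a=\lceil(2n/(\eta\delta))^{1/(1+\gamma)}\rceil$. With probability at least $1-\eta-\P(\mathcal E_n)$,
\begin{equation}\label{e:poly}
\Err\lesssim K_n^2\Big[\Big(\frac Vn\Big)^{\frac{\gamma}{1+\gamma}}
+\eta^{-\frac1{1+\gamma}}\Big(\frac{\log(3/\eta)}{n}\Big)^{\frac{\gamma}{1+\gamma}}\Big]+\alpha_n+\tau_n+\theta_n .
\end{equation}
The stochastic term in the earlier theorem is of order at least $K_n^2\,\eta^{-1/(1+\gamma)}\,Vn^{-\gamma/(1+\gamma)}\log n$. At fixed confidence we save a factor $V^{1/(1+\gamma)}\log n$. Moreover, the power of $1/\eta$ no longer multiplies $V$.
\end{remark}

\subsection{A matching lower bound}

\begin{theorem}\label{t:lower}
For every $V\in\N$ there is a countable class $\mathcal T_V$ of functions $\R\to\{0,\frac12\}$, with $\Pdim(\mathcal T_V)\le V$, that has the following property. Let $b$ be any mixing envelope, let $n\ge V$, and let $\tilde f$ be any estimator based on $Z_1,\dots,Z_n$. Then there are $f_0\in\mathcal T_V$ and a strictly stationary process with $\beta\le b$, $|Y_t|\le1$ and $\E[Y_t\mid X_t]=f_0(X_t)$, such that
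\[
\P\big(\|\tilde f-f_0\|^2\ge10^{-5}\,\Psi_b(V/n)\big)\ge\tfrac12 .
\]
\end{theorem}

For squared loss with responses and functions bounded by one, the conditions hold with $c_1=c_2=1$, $K_n=4$ and no truncation. The two theorems therefore combine as follows.

\begin{corollary}\label{c:minimax}
Let $\mathcal P_b(\F)$ be the set of laws of $(Z_t)_{t\le n}$ with $\beta\le b$, $|Y_t|\le1$, and $\E[Y_t\mid X_t]=f_0(X_t)$ for all $t$ and some $f_0\in\F$. For every mixing envelope $b$ and all $1\le V\le n$,
\[
\sup_{\F}\ \inf_{\tilde f}\ \sup_{P\in\mathcal P_b(\F)}\E_P\|\tilde f-f_0\|^2\asymp\Psi_b(V/n)
\]
with universal constants, where $\F$ ranges over separable $[-1,1]$-valued classes with $\Pdim(\F)\le V$. The upper bound is attained by least squares with $\theta_n\le1/n$, which does not use $b$.
\end{corollary}

For independent data this recovers the order $V\log(en/V)/n$, whose logarithm is known to be necessary for rich classes (compare Massart and N\'ed\'elec, 2006). Under exponential mixing the exact order is $V\log^2(en/V)/n$, and under polynomial mixing it is $(V/n)^{\gamma/(1+\gamma)}$. In particular, bounds of i.i.d.\ order require some assumption beyond $\beta$-mixing and pseudo-dimension.

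\section{Fully connected deep neural networks}\label{s:fc}

\subsection{Architectures}

Let $\mathcal N(L,H,B)$ consist of the fully connected ReLU networks with $L$ hidden layers of width $H$, arbitrary real weights, and output clipped to $[-B,B]$. Brown considers two regimes indexed by a sequence $m_n$. In the deep and wide regime, $L\asymp\log m_n$ and $H\asymp m_n$. In the fixed-width regime, $L\asymp m_n$ and $H$ is a large constant.

For $p>0$ put $k=\lceil p\rceil-1$. Let $\mathcal H^p$ be the set of functions on $\R^d$ whose partial derivatives of order at most $k$ are bounded by one, and whose derivatives of order $k$ are $(p-k)$-H\"older with constant one. We use the following consequence of Kohler and Langer (2021, Theorem 2(b)).
\begin{quote}
(KL) There are $H_0\ge2$, $L_0$ and $C$, depending only on $p$ and $d$, such that for $H\ge H_0$ and $L\ge L_0$, every $f\in\mathcal H^p$ is within $CL^{-2p/d}$, uniformly on $[-1,1]^d$, of an unclipped network of depth $L$ and width $H$.
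\end{quote}

\subsection{Error bounds for general losses and unbounded data}

Suppose Conditions~\ref{c:curv} and~\ref{c:lip} hold with fixed $c_1,c_2$, and that for some constant $C_0$,
\begin{equation}\label{e:inputs}
\begin{gathered}
K_n\lesssim(\log n)^{C_0},\qquad \tau_n+\P(\mathcal E_n)\lesssim n^{-1},\\
\Pdim(\F_n)\lesssim m_n^2(\log n)^{C_0},\qquad
\alpha_n\lesssim m_n^{-4p/d}(\log n)^{C_0}+n^{-1}.
\end{gathered}
\end{equation}
None of these requirements involves dependence. Brown (2024, Section 3.2 and Appendix C) verifies them in both regimes for subgaussian data and $p$-smooth targets. The verification covers mean regression, logistic regression with bounded log-odds, and quantile regression with a bounded target and a conditional density bounded above and below near it.

\begin{corollary}\label{c:dnn}
Let $\beta(j)\le j^{-\gamma}$ for some $\gamma>0$, and suppose the preceding requirements hold with $m_n^2\asymp n^{d/(2p+d+2p/\gamma)}$. Then
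\[
\Err=O_P\Big(n^{-\frac{2p}{2p+d+2p/\gamma}}(\log n)^{3C_0}+\theta_n\Big).
\]
\end{corollary}

This follows from \eqref{e:poly}, because $(m_n^2/n)^{\gamma/(1+\gamma)}$ and $m_n^{-4p/d}$ both have the displayed power of $n$. The best exponent in Brown's Theorem 2(ii) is $2p/\{2p+d+(2p+d)/\gamma\}$, which is smaller for all $p$, $d$ and $\gamma$. For $p=\gamma=1$ and $d=10$, the rate improves from $n^{-1/12}$ to $n^{-1/7}$. For stationary least squares under bracketing assumptions, the improved exponent should be credited to Deb and Mukherjee (2024, Section 6.1). The corollary obtains it with unrestricted weights, general losses and nonstationary unbounded data. We show next that it is exact.

\subsection{The exact risk of fixed-width networks}

Fix $H\ge H_0$ and $B\ge1$. Let $\hat f_L$ be any least-squares estimator over $\mathcal N(L,H,B)$ with $\theta_n\le1/n$. Let $R_n(L)$ be the supremum of $\E\|\hat f_L-f_0\|^2$ over the laws in $\mathcal P_b(\mathcal H^p)$ with $X_t\in[-1,1]^d$. Define
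\[
\psi_b(x)=\min_{a\in\N}\{ax+b(a)\},\qquad x>0 .
\]

\begin{theorem}\label{t:dnn}
There are $c,C>0$, depending only on $p,d,H,B$, such that the following hold for every mixing envelope $b$ and all $n\ge512$.
\begin{enumerate}
\item[(i)] If $L\ge\log n$, then $R_n(L)\le C\{\psi_b(L^2/n)+L^{-4p/d}\}$.
\item[(ii)] For every $L\ge1$, $R_n(L)\ge c\min\{1,\ \psi_b(L^2/n)+L^{-4p/d}\}$. Stationary processes suffice for this bound.
\end{enumerate}
\end{theorem}

The function $\psi_b$ replaces $\Psi_b$ because, at fixed width, the entropy on $n$ points is $O(L^2+L\log n)$. This is less than the pseudo-dimension alone would give. Balancing the two terms yields
\[
\inf_LR_n(L)\asymp
\begin{cases}
n^{-2p/(2p+d)} & \text{if $b(j)=0$ for some $j$},\\
(\log(n)/n)^{2p/(2p+d)} & \text{if } b(j)=e^{-cj},\\
n^{-2p/(2p+d+2p/\gamma)} & \text{if } b(j)=j^{-\gamma}.
\end{cases}
\]
In the exponential case with bounded data, Brown's Theorem 2(i) gives $(\log^6(n)/n)^{2p/(2p+d)}$. For independent data, Ou and B\"olcskei (2024) earlier removed the logarithms for Lipschitz targets, using very deep networks with bounded weights.

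If $b$ never vanishes, then $\psi_b(x)/x\to\infty$ as $x\to0$. Part (ii) then shows that no sequence of depths attains the rate $n^{-2p/(2p+d)}$. This statement concerns the estimator \eqref{e:erm}. It is not a minimax lower bound over $\mathcal H^p$.

\section{Convolutional deep neural networks}\label{s:conv}

Brown (2024, Proposition 1 and Lemma 1) studies a class of convolutional networks of depth $L$ on $[-1,1]^d$. Its uniform approximation error for $p$-smooth targets is $O((\log(L)/L)^{2p/d})$ and its pseudo-dimension is $O(L^2\log L)$. These are the last two requirements of \eqref{e:inputs} with $m_n=L$. Corollary~\ref{c:dnn} therefore applies to that class in the three models above, with bounded covariates. It improves the exponent in Brown's Theorem 3(ii) by the same amount.

\section{Summary and extensions}\label{s:sum}

The function $\Psi_b$ gives the exact worst-case order of the stochastic error over sieves of a given pseudo-dimension, for every mixing envelope. The ordinary sieve estimator attains it without knowledge of the dependence.

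Two questions remain. We have not shown that the confidence term in Theorem~\ref{t:upper}(ii) is optimal at very small failure probabilities. Also, a particular sieve can be easier than the worst one, as Theorem~\ref{t:dnn} shows, and we have not determined the exact logarithmic factors for deep and wide networks.

\appendix

\section{Proof of Theorem~\ref{t:upper}}

We reduce the theorem to a maximal inequality, Proposition~\ref{p:max}, and then prove that inequality. Lemmas~\ref{l:sym}--\ref{l:conc} are stated and proved in Appendix~\ref{s:supp}.

\subsection{Preliminaries}

\subsubsection{Independent blocks}

Call a random sequence $W=(W_t)$ \emph{admissible} if its length $n'$ is at most $n$ and its mixing coefficients are bounded by $b$. Call it \emph{$a$-independent} if it is a concatenation of independent blocks of length at most $a$.

Berbee's (1979) lemma, in the form given by Barrera and Gobet (2021, Lemma 2.10), says the following. Random vectors $\zeta_1,\dots,\zeta_m$ can be coupled with independent $\zeta_1^*,\dots,\zeta_m^*$ having the same individual laws, so that $\P(\zeta_i^*\ne\zeta_i)$ is the $\beta$-coefficient between $\zeta_i$ and $(\zeta_1,\dots,\zeta_{i-1})$.

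Cut an admissible $W$ into consecutive blocks of length $a$, the last possibly shorter. Apply the lemma separately to the odd and the even blocks. We call the result an \emph{$a$-coupling} of $W$. It has three properties.
\begin{enumerate}
\item[(B1)] Each block keeps its law. The odd blocks form an $a$-independent sequence, and so do the even blocks.
\item[(B2)] The first two blocks are unchanged, and any other is changed with probability at most $b(a)$. Thus the expected number of changed blocks is at most $n'b(a)/a$, and that of changed coordinates is at most $n'b(a)$.
\item[(B3)] The concatenation of the odd blocks is admissible, and so is that of the even blocks.
\end{enumerate}
For (B3), note that at most one block has coordinates on both sides of a given gap. By independence, the other blocks do not affect the total variation distance that defines the coefficient.

\subsubsection{Definitions}

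Let $\kappa\ge e$. A \emph{$(\kappa,V)$-class} is a separable class $\G$ of $[-1,1]$-valued Borel functions, containing $0$, with the following property. For every finitely supported probability measure $Q$ and $\epsilon\in(0,1]$, it contains an $\epsilon$-net in $L^1(Q)$ of size at most $(\kappa/\epsilon)^V$. The class $\G^2=\{g^2:g\in\G\}$ is then a $(2\kappa,V)$-class. By dominated convergence, all suprema below equal suprema over a countable subclass.

For a sequence $W$ and $\lambda\in(0,1]$, put $\sigma^2(g)=\sum_t\E g^2(W_t)$ and
\begin{align*}
\Delta_\lambda(\G;W)&=\sup_{g\in\G}\Big\{\sum_t[g(W_t)-\E g(W_t)]-\lambda\sigma^2(g)\Big\},\\
S_\lambda(\G;W)&=\sup_{g\in\G}\Big\{\sum_t[g(W_t)-\E g(W_t)-\lambda g^2(W_t)]-\lambda\sigma^2(g)\Big\},\\
\Gamma(\G;W)&=\sup_{g\in\G}\Big\{\sum_tg^2(W_t)-3\sigma^2(g)\Big\}.
\end{align*}
These are nonnegative, and subadditive when the index set is split. Directly from the definitions and $g^4\le g^2$,
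\begin{equation}\label{e:convert}
\Delta_{4\lambda}(\G;W)\le S_\lambda(\G;W)+\lambda\Gamma(\G;W),\qquad
\Gamma(\G;W)\le2S_{1/2}(\G^2;W).
\end{equation}

\begin{proposition}\label{p:max}
Let $\G$ be a $(\kappa,V)$-class with $1\le V\le n$, let $W$ be admissible, and let $\lambda\in(0,1]$. Then $\E\Delta_\lambda(\G;W)\le C\,n\Psi_b(V/n)$, where $C$ depends only on $\kappa$ and $\lambda$.
\end{proposition}

\subsection{Main decomposition}

Write $K=K_n$. For $f\in\F_n$ define
\[
g_f(z)=[q(z,f)-q(z,f_0)]\one\{z\in\mathcal Z_n\},\qquad
h_f(z)=[f(x)-f_0(x)]^2\one\{x\in\mathcal X_n\}.
\]
Let $\G$ consist of $0$ and the functions $\pm g_f/(2K^2)$ and $h_f/(4K^2)$. All are bounded by one. In each of the three families, the members indexed by $f$ and $f'$ differ by at most $|f-f'|\one_{\mathcal X_n}/K$.

By Haussler (1995, Corollary 3), a $[0,1]$-valued class of pseudo-dimension at most $V$ has $\epsilon$-packing numbers at most $e(V+1)(2e/\epsilon)^V$ in every $L^1(Q)$. Hence each family contains an $\epsilon$-net of size at most $e(V+1)(4e/\epsilon)^V\le(60/\epsilon)^V$, and $\G$ is a $(240,V)$-class.

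Put $\Delta=\Delta_{c_1}(\G;Z)$. Since $g_f^2\le K^2(f-f_0)^2$, every $f\in\F_n$ satisfies
\[
\Big|\frac1n\sum_t[g_f(Z_t)-\E g_f(Z_t)]\Big|\le\frac{2K^2\Delta}{n}+\frac{c_1}{2}\|f-f_0\|^2 .
\]
The average of $\E g_f(Z_t)$ is within $2\tau_n$ of $\E[Q_n(f)-Q_n(f_0)]$. On $\mathcal E_n^c$, the average of $g_f(Z_t)$ equals $Q_n(f)-Q_n(f_0)$. Set $\zeta=2K^2\Delta/n+2\tau_n$. By Condition~\ref{c:curv}, on $\mathcal E_n^c$ and for all $f\in\F_n$,
\[
\frac{c_1}2\|f-f_0\|^2-\zeta\le Q_n(f)-Q_n(f_0)\le\Big(c_2+\frac12\Big)\|f-f_0\|^2+\zeta .
\]
With \eqref{e:erm}, this gives $\frac{c_1}{2}\|\hat f-f_0\|^2\le(c_2+\frac12)\alpha_n+2\zeta+\theta_n$. Next take $g=h_f/(4K^2)$, for which $g^2\le g$. On $\mathcal E_n^c$ we get $\|f-f_0\|_n^2\le2\|f-f_0\|^2+4K^2\Delta/n$ for all $f\in\F_n$. Therefore
\begin{equation}\label{e:basic}
\Err\le C\{K^2\Delta/n+\alpha_n+\tau_n+\theta_n\}\quad\text{on }\mathcal E_n^c .
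\end{equation}
Part (i) follows from Proposition~\ref{p:max}.

For part (ii), take an $a$-coupling of $Z$, with odd part $W'$, even part $W''$ and $N$ changed blocks. Then
\begin{equation}\label{e:split}
\Delta\le\Delta_{c_1}(\G;W')+\Delta_{c_1}(\G;W'')+2aN .
\end{equation}
By (B2) and Markov's inequality, $\P(N>\delta)\le nb(a)/(a\delta)$. Apply Lemma~\ref{l:conc} to $W'$ and $W''$, with $\lambda=c_1/4$ and with $\delta+\log2\le2\delta$ in place of $\delta$. By (B3), Proposition~\ref{p:max} bounds the expectations in that lemma. So, outside an event of probability at most $e^{-\delta}$, the first two terms of \eqref{e:split} sum to at most $C\{n\Psi_b(V/n)+a\delta\}$. Substitution in \eqref{e:basic} proves (ii).

\subsection{Multiscale analysis}

We now prove Proposition~\ref{p:max}. By \eqref{e:convert}, it suffices to show that
\begin{equation}\label{e:goal}
\E S_{8\lambda}(\G;W)\le Cn\Psi_b(x),\qquad x=V/n,
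\end{equation}
for all $\lambda\in(0,1/8]$, all $\kappa$ and all $(\kappa,V)$-classes. Constants in this subsection depend only on $\kappa$ and $\lambda$.

\subsubsection{Step I: The longest blocks}

Let $A=2^J$, $J\ge0$, be the smallest power of two with $b(A)\le Ax$, and put $\rho=Ax$. Then
\begin{equation}\label{e:rho}
\rho\le2\Psi_b(x).
\end{equation}
If $A=1$, this follows from the first term of \eqref{e:Psi}. Otherwise $b(A/2)>Ax/2$, so each of the first $A/2$ terms of the sum is at least one.

Since $S_{8\lambda}\le2n$, inequality \eqref{e:rho} proves \eqref{e:goal} when $\rho>(\lambda/2)^{16}$. From now on assume $\rho\le(\lambda/2)^{16}$. In particular, $A\le n$.

Replacing $W$ by an $A$-coupling changes $\E S_{8\lambda}$ by at most $3nb(A)\le3n\rho$. By subadditivity we may treat the odd and even parts separately. We may thus assume that $W$ consists of independent admissible blocks, indexed by intervals $I_1,\dots,I_m$ of length at most $A$, where
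\[
m\le\lceil n/(2A)\rceil\le n/A=V/\rho .
\]
Write $\sigma_i^2(g)=\sum_{t\in I_i}\E g^2(W_t)$.

\subsubsection{Step II: Assigning a scale to each block}

For $0\le k\le J+1$ put
\[
a_k=A2^{-k},\qquad b_k=b(\lfloor a_k\rfloor),\qquad y_k=4^k(1+b_k/\rho).
\]
The $y_k$ increase. Also $y_0\le2\le\rho^{-1/2}$, and $y_{J+1}>1/\rho$ because $b_{J+1}=1$. Let $r\in\{0,\dots,J\}$ be the largest index with $y_r\le\rho^{-1/2}$. Then $4^r\le\rho^{-1/2}$ and $4^rb_r\le\rho^{1/2}$, so
\begin{equation}\label{e:r}
2^r\le\rho^{-1/4},\qquad 8^rb_r\le\rho^{1/4},\qquad \log(1/\rho)\le2\log y_{r+1}.
\end{equation}

For each $i$ and $1\le k\le r$, let $(W^{(k)}_t)_{t\in I_i}$ be an $a_k$-coupling of the $i$th block. Set $W^{(0)}=W$. Use independent auxiliary randomness for different $i$, so that the arrays $\mathcal B_i=(W_t^{(k)}:t\in I_i,\ k\le r)$ are independent. By (B2), $W^{(k)}$ differs from $W$ somewhere on $I_i$ with probability at most $2^kb_k$.

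Let $D_{ir}$ be the event that $W^{(r)}$ differs from $W$ on $I_i$. Partition it into events $D_{ik}$, $0\le k<r$, according to the largest $k$ for which $W^{(k)}=W$ on $I_i$. At most two of $D_{i0},\dots,D_{ir}$ occur together. For $k<r$, the coupling with index $k+1$ fails on $D_{ik}$. Hence, for all $k\le r$,
\begin{equation}\label{e:prob}
\P(D_{ik})\le\min\{2^{k+1}b_{k+1},\ 2^rb_r\}.
\end{equation}
Put $U_{ik}(g)=\sum_{t\in I_i}g(W_t^{(k)})$. The error made in replacing $W$ by $W^{(r)}$ on $I_i$ is
\begin{equation}\label{e:xi}
\xi_i(g):=U_{i0}(g)-U_{ir}(g)=\sum_{k<r}\one_{D_{ik}}U_{ik}(g)-\one_{D_{ir}}U_{ir}(g).
\end{equation}
It has mean zero, since couplings preserve marginal laws.

\subsubsection{Step III: Entropy at each scale}

Define
\[
\varphi_k(u)=\min\Big\{|u|,\frac{\lambda u^2}{2a_k}\Big\},\qquad
v_i(g)=\sum_{k\le r}\one_{D_{ik}}\varphi_k(U_{ik}(g)),
\]
and let $T_1=\sup_g\sum_i[\xi_i(g)-v_i(g)-\E v_i(g)]$. By Lemma~\ref{l:sym}(a), \eqref{e:xi} and the symmetry of the signs,
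\[
\E T_1\le2\sum_{k\le r}\E\sup_g\sum_i\one_{D_{ik}}\big[\varepsilon_iU_{ik}(g)-\varphi_k(U_{ik}(g))\big].
\]

Fix $k$, condition on the arrays, and let $N_k=\sum_i\one_{D_{ik}}$. The supremum involves at most $AN_k$ points and is zero if $N_k=0$. Otherwise take a net for the empirical measure of these points, with radius $\epsilon=(1+2^kN_k/V)^{-1}$. As $\varphi_k$ is $2$-Lipschitz, passing to the net costs at most $3AN_k\epsilon\le3a_kV$. By Lemma~\ref{l:sym}(b) with $\vartheta=\lambda/a_k$, the conditional expectation is at most
\[
3a_kV+\frac{a_kV}{\lambda}\log\{\kappa(1+2^kN_k/V)\}.
\]
By \eqref{e:prob} and $m\le V/\rho$, we have $1+2^k\E N_k/V\le y_{k+1}$. Jensen's inequality and $y_{k+1}\ge4$ now give
\begin{equation}\label{e:T1}
\E T_1\le CV\sum_{k\le r}a_k\log y_{k+1}.
\end{equation}

\subsubsection{Step IV: Removing the cross terms}

We next compare $v_i(g)$ with a sum of squares. Write $U_{ik}(g)=\sum_lu_l$, where the $u_l$ are the sums over the at most $2^k$ sub-blocks of the $a_k$-coupling. Let $\chi_{ik}(g)$ be the sum of $|u_lu_{l'}|$ over ordered pairs $l\ne l'$ of equal parity. Separating odd and even $l$ gives
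\[
U_{ik}(g)^2\le2\sum_lu_l^2+2\chi_{ik}(g)\le2a_k\sum_{t\in I_i}g^2(W_t^{(k)})+2\chi_{ik}(g).
\]
Also $|U_{ik}(g)|\le A$. It follows that
\begin{equation}\label{e:v}
v_i(g)\le\lambda\sum_{t\in I_i}\big[g^2(W_t)+g^2(W_t^{(r)})\big]+2Aw_i(g),
\end{equation}
where
\[
w_i(g)=\frac1{2A}\sum_{k\le r}\one_{D_{ik}}\min\{A,\chi_{ik}(g)/a_k\}\in[0,1].
\]

Distinct sub-blocks of equal parity are independent. By the Cauchy--Schwarz inequality and \eqref{e:prob},
\[
\E[\one_{D_{ik}}\chi_{ik}(g)]\le(2^rb_r)^{1/2}\Big(\sum_l(\E u_l^2)^{1/2}\Big)^2\le(2^rb_r)^{1/2}\,2^ka_k\,\sigma_i^2(g).
\]
Summing over $k$ and using \eqref{e:r} gives $2A\,\E w_i(g)\le2\rho^{1/8}\sigma_i^2(g)$. Let $R=\lfloor\rho^{-1/16}\rfloor$. Our assumption on $\rho$ implies $R\ge16$ and
\begin{equation}\label{e:Ew}
2AR\,\E w_i(g)\le\lambda\sigma_i^2(g),\qquad\text{hence}\qquad \E v_i(g)\le3\lambda\sigma_i^2(g).
\end{equation}

Since $\sum_l|u_l|\le A$, we have $|\chi_{ik}(g)-\chi_{ik}(g')|\le2A\sum_{t\in I_i}|g-g'|(W^{(k)}_t)$. Consequently,
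\[
|w_i(g)-w_i(g')|\le2^{r+1}\int|g-g'|\,d\mu_i,\qquad
\mu_i=\frac1{2A}\sum_{k\le r}\one_{D_{ik}}\sum_{t\in I_i}\delta_{W_t^{(k)}},
\]
and $\mu_i$ has mass at most one. Put $T_2=\sup_g\{2A\sum_iw_i(g)-\lambda\sigma^2(g)\}$. Use \eqref{e:Ew} and apply Lemma~\ref{l:rare} with $\Lambda=2^{r+1}\le2\rho^{-1/4}$ and $\bar m=V/\rho$. Because $\log(R+1)\ge\frac1{16}\log(1/\rho)$, we obtain
\begin{equation}\label{e:T2}
\E T_2\le2AV\Big\{3+\frac{32\log(2\kappa\rho^{-5/4})}{\log(1/\rho)}\Big\}\le CAV .
\end{equation}

\subsubsection{Step V: The shortest blocks and the final bound}

Let $T_3=\Delta_\lambda(\G;W^{(r)})$ and $T_4=\Gamma(\G;W^{(r)})$. Collecting the odd sub-blocks of all the $I_i$, and then the even ones, splits $W^{(r)}$ into two $a_r$-independent sequences. Use nets of radius $\epsilon=a_rx=\rho2^{-r}\ge\rho^{5/4}$. Lemma~\ref{l:one} applies with $\nu=n\epsilon=a_rV$ and $h=V\log(\kappa\rho^{-5/4})$. By \eqref{e:r},
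\begin{equation}\label{e:T3}
\E T_3+\E T_4\le Ca_rV\log y_{r+1}.
\end{equation}

For every $g\in\G$, relations \eqref{e:xi}, \eqref{e:v} and \eqref{e:Ew} give
\begin{align*}
\sum_t[g(W_t)-\E g(W_t)]
&\le T_3+\lambda\sigma^2(g)+T_1+\sum_iv_i(g)+3\lambda\sigma^2(g)\\
&\le T_1+T_2+T_3+\lambda T_4+\lambda\sum_tg^2(W_t)+8\lambda\sigma^2(g).
\end{align*}
Thus $S_{8\lambda}(\G;W)\le T_1+T_2+T_3+T_4$. Now
\[
\log y_{k+1}\le(k+2)\log4+\log_+(b_{k+1}/\rho),\qquad \sum_k(k+2)a_k\le6A .
\]
So \eqref{e:T1}, \eqref{e:T2} and \eqref{e:T3} yield
\begin{equation}\label{e:last}
\E S_{8\lambda}(\G;W)\le CV\Big\{A+\sum_{k=0}^Ja_k\log_+(b_{k+1}/\rho)\Big\}.
\end{equation}

For $k<J$, the interval $(a_{k+1}/2,a_{k+1}]$ contains at least $a_k/4$ integers $j$. Each of them satisfies $b(j-1)/(jx)\ge b_{k+1}/\rho$, and these intervals are disjoint. The term with $k=J$ equals $\log(1/\rho)\le\log(e/x)$. Hence the sum in \eqref{e:last} is at most $5\Psi_b(x)/x$. Finally, $VA=n\rho\le2n\Psi_b(x)$ and $V/x=n$. This proves \eqref{e:goal}, and with it Proposition~\ref{p:max} and Theorem~\ref{t:upper}. \qed

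\subsection{Supporting results}\label{s:supp}

The first two lemmas use symmetrization with an offset, as in Liang, Rakhlin and Sridharan (2015).

\begin{lemma}\label{l:sym}
(a) Let $\mathcal B_1,\dots,\mathcal B_m$ be independent, and let $\xi_i(g)$ and $v_i(g)$ be uniformly bounded functions of $\mathcal B_i$. Then
\[
\E\sup_g\sum_i[\xi_i(g)-\E\xi_i(g)-v_i(g)-\E v_i(g)]\le2\,\E\sup_g\sum_i[\varepsilon_i\xi_i(g)-v_i(g)].
\]
(b) For a finite set $\mathcal U\subset\R^m$ and $\vartheta>0$,
\[
\E\max_{u\in\mathcal U}\sum_i\big[\varepsilon_iu_i-\min\{|u_i|,\vartheta u_i^2/2\}\big]\le\vartheta^{-1}\log|\mathcal U| .
\]
\end{lemma}

\begin{proof}
(a) Let primes denote an independent copy. By Jensen's inequality, the left side is at most $\E\sup_g\sum_i[\xi_i-\xi_i'-v_i-v_i']$. Exchanging $\mathcal B_i$ and $\mathcal B_i'$ reverses the sign of $\xi_i-\xi_i'$ and preserves $v_i+v_i'$. We may therefore multiply $\xi_i-\xi_i'$ by $\varepsilon_i$ and split the supremum in two.

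(b) We have $\cosh(\vartheta u)\le\exp(\vartheta\min\{|u|,\vartheta u^2/2\})$. So the exponential of $\vartheta$ times each sum has mean at most one. Bound the maximum of these exponentials by their sum and apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{l:one}
Let $\G$ be a separable $[-1,1]$-valued class. Suppose that, for any list $(z_t)$ of at most $n$ points, $\G$ has a subset of size at most $e^h$ that approximates every member within $\nu$ in the distance $\sum_t|g-g'|(z_t)$. If $W$ is $a$-independent and has length at most $n$, then for $\lambda\in(0,1]$,
\[
\E\Delta_\lambda(\G;W)+\E\Gamma(\G;W)\le C(\lambda)(ah+\nu).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:sym}(a) with $\xi_i$ the sum of $g$ over the $i$th block and $v_i$ the sum of $\lambda g^2$. Given $W$, passing to the finite subset costs at most $3\nu$. Since $v_i\ge\lambda\xi_i^2/a$, part (b) with $\vartheta=2\lambda/a$ gives $\E S_\lambda(\G;W)\le ah/\lambda+6\nu$. The same argument applies to $\G^2$ with $2\nu$ in place of $\nu$. Now use \eqref{e:convert}.
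\end{proof}

The next lemma uses a ghost sample much larger than the original one, an idea due to Devroye (1982).

\begin{lemma}\label{l:rare}
Let $\G$ be a $(\kappa,V)$-class and let $\mathcal B_1,\dots,\mathcal B_m$ be independent. Suppose $\mathcal B_i$ determines numbers $w_i(g)\in[0,1]$ and a finitely supported measure $\mu_i$ of mass at most one, with $|w_i(g)-w_i(g')|\le\Lambda\int|g-g'|\,d\mu_i$ for a constant $\Lambda\ge1$. Then, for every integer $R\ge7$ and every $\bar m\ge\max\{m,V\}$,
\[
\E\sup_g\sum_i[w_i(g)-R\,\E w_i(g)]\le V\Big\{3+\frac{2\log(\kappa\Lambda\bar m/V)}{\log(R+1)}\Big\}.
\]
\end{lemma}

\begin{proof}
Take $R+1$ independent copies of each $\mathcal B_i$, giving $w_{il}$ and $\mu_{il}$ for $0\le l\le R$. Put $s_i(g)=\sum_lw_{il}(g)$. By Jensen's inequality and exchangeability, the left side is at most
\[
\E\sup_g\sum_i[2w_{il_i}(g)-s_i(g)],
\]
where the $l_i$ are independent and uniform on $\{0,\dots,R\}$.

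Condition on all the copies. The measure $\sum_{i,l}\mu_{il}$ has mass at most $\bar m(R+1)$. Take a net for its normalization with radius $\epsilon=V/\{\Lambda\bar m(R+1)\}$; if the mass is zero, one function suffices. Each $w_{il}$ enters the sum with coefficient $\pm1$, so passing to the net costs at most $V$.

Let $\vartheta=\frac12\log(R+1)\ge1$. For fixed $g$, convexity gives
\[
\E_{l_i}e^{2\vartheta w_{il_i}(g)}\le1+\frac{(e^{2\vartheta}-1)s_i(g)}{R+1}\le e^{\vartheta s_i(g)} .
\]
As in Lemma~\ref{l:sym}(b), the expected maximum over the net is at most $\vartheta^{-1}V\log(\kappa/\epsilon)$. Adding $V$ gives the claim.
\end{proof}

The last lemma uses a normalization by the variance, as in Massart and N\'ed\'elec (2006).

\begin{lemma}\label{l:conc}
Let $\G$ be a $(\kappa,V)$-class and let $W$ be $a$-independent. For $\lambda\in(0,1/4]$ and $\delta>0$,
\[
\P\big(\Delta_{4\lambda}(\G;W)>8\,\E\Delta_\lambda(\G;W)+36a\delta/\lambda\big)\le e^{-\delta}.
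\]
\end{lemma}

\begin{proof}
We use Klein and Rio (2005, Theorem 1.1(c)). Let $T$ be a countable supremum of sums of independent centered terms bounded in absolute value by $M$, each sum having variance at most $v$. Their result implies that, with probability at least $1-e^{-\delta}$,
\[
T\le\E T+\{2\delta(v+2M\E T)\}^{1/2}+3M\delta .
\]
Define $u$ by $\lambda u=2\E\Delta_\lambda+9a\delta/\lambda$, and take
\[
T=\sup_g\frac{u}{\max\{u,\sigma^2(g)\}}\sum_t[g(W_t)-\E g(W_t)] .
\]
Then $T\le\Delta_\lambda+\lambda u$. Grouping terms by blocks, we may take $M=2a$ and $v=au$. With probability at least $1-e^{-\delta}$,
\[
T\le2\E T+(2\delta au)^{1/2}+8a\delta\le2\E\Delta_\lambda+3\lambda u+9a\delta/\lambda=4\lambda u .
\]
On this event every centered sum is at most $4\lambda u+4\lambda\sigma^2(g)$. That is, $\Delta_{4\lambda}\le4\lambda u$.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}

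Repeating observations is a standard way to build slowly mixing examples. We superpose repetitions of several lengths. The second-moment calculation over paths follows an idea of Arias-Castro et al.\ (2008).

For $y>0$, let $s(y)$ be the number of $j\in\N$ with $b(j-1)\ge jy$. These $j$ form an initial segment of $\N$. The function $s$ is nonincreasing, $s(y)\le1/y$, and $s(y)\ge1$ exactly when $y\le1$. Writing each logarithm in \eqref{e:Psi} as an integral gives
\begin{equation}\label{e:int}
\Psi_b(x)=x\int_0^\infty s(xe^{u-1})\,du .
\end{equation}

\subsection{A stationary process with prescribed mixing}\label{s:process}

Suppose $a_0,\dots,a_r\in\N$ and $\pi_0,\dots,\pi_r>0$ satisfy
\begin{equation}\label{e:budget}
a_k\pi_k\le2^{-k-2}\,b(a_k-1),\qquad 0\le k\le r .
\end{equation}
Take independent \emph{slots} indexed by $(u,k)\in\mathbb Z\times\{0,\dots,r\}$. Slot $(u,k)$ is empty with probability $1-\pi_k$. Otherwise it holds a mark $(Y,X)$ whose law depends only on the level $k$. The slot covers the times $u,\dots,u+a_k-1$. If exactly one nonempty slot covers $t$, let $Z_t$ be its mark. Otherwise let $Z_t=(0,v_0)$, where $v_0$ is a fixed point used by no mark.

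\begin{lemma}\label{l:process}
This process is strictly stationary and satisfies $\beta\le b$. The probability that $Z_t$ is the mark of a level-$k$ slot lies between $(1-\sum_la_l\pi_l)a_k\pi_k$ and $a_k\pi_k$, and $\sum_la_l\pi_l\le\frac12$. Given this event, $Z_t$ has the law of a level-$k$ mark.
\end{lemma}

\begin{proof}
All claims except $\beta\le b$ follow from the independence of the slots, a union bound and \eqref{e:budget}. The sequences $(Z_u)_{u\le t}$ and $(Z_u)_{u\ge t+j}$ share only the slots that cover both $t$ and $t+j$. At level $k$ there are at most $a_k$ of these, and none unless $a_k>j$. Recompute the second sequence using independent copies of the shared slots. It keeps its law and becomes independent of the first. It changes with probability at most $2\sum_{k:a_k>j}a_k\pi_k$, which is at most $b(j)$ by \eqref{e:budget}.
\end{proof}

\subsection{The class and the distributions}

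Consider an infinite tree with $M_k=16\cdot256^{2^k-1}$ nodes at level $k\ge0$, in which each level-$k$ node has $M_{k+1}/M_k$ children. The root above level $0$ is omitted. Identify the nodes of $V$ disjoint copies of this tree with distinct points of $(0,1]$, and let $v_0=0$. A member of $\mathcal T_V$ is obtained by choosing in each tree a finite descending path that starts at level $0$. The function equals $\frac12$ on these paths and $0$ elsewhere.

No two nodes of one tree can be shattered. If one descends from the other, no path contains the descendant alone. Otherwise no path contains both. Hence $\Pdim(\mathcal T_V)\le V$.

Put $x=V/n$, $u_k=8(2^k-1)$ and $a_k=s(xe^{u_k-1})$. Let $r\ge0$ be the last index with $a_r\ge1$. We have $a_k\le e/x\le3n$. Since $u_{k+1}-u_k=8\cdot2^k$, identity \eqref{e:int} gives
\begin{equation}\label{e:discrete}
\Psi_b(x)\le8x\sum_{k\le r}2^ka_k .
\end{equation}

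Let $\pi_k=2^kM_kx/200$. By definition of $a_k$, we have $a_kx\le e^{1-u_k}b(a_k-1)$. Using $256e^{-8}\le\frac14$ and $2^k-1\ge k$,
\[
a_k\pi_k\le\frac{16e}{200}\,2^k\,(256e^{-8})^{2^k-1}\,b(a_k-1)\le2^{-k-2}b(a_k-1).
\]
So \eqref{e:budget} holds.

For $f\in\mathcal T_V$, let a level-$k$ mark have $X$ uniform on the $VM_k$ nodes of level $k$, and $Y\in\{-1,1\}$ with conditional mean $f(X)$. By Lemma~\ref{l:process}, the resulting process meets the requirements of the theorem with $f_0=f$. The law of $X_t$ does not depend on $f$, and it gives each level-$k$ node mass at least
\[
\mu_k:=\frac{a_k\pi_k}{2VM_k}=\frac{2^ka_k}{400\,n}.
\]

\subsection{The testing argument}

Draw $f_0$ by choosing, independently in each tree, a uniform path from level $0$ to level $r$. The sample is a function of the slots that cover at least one of the times $1,\dots,n$. There are $n+a_k-1\le4n$ of these at level $k$, and we allow the estimator to see them all.

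Fix one tree and condition on the paths in the others. Let $P_0$ be the law of the observed slots when the regression function is set to zero on this tree. If $f$ is the function given by a path in this tree, its likelihood ratio against $P_0$ is $\ell_f=\prod(1+Yf(X))$, taken over the marks in this tree. A level-$k$ slot is located at a given level-$k$ node with probability $2^k/(200n)$. So if two paths have their last common node at level $l$,
\[
\E_0[\ell_f\ell_{f'}]=\prod_{k\le l}\Big(1+\frac{2^k}{800n}\Big)^{n+a_k-1}\le\exp(2^l/100).
\]

For a level-$k$ node $v$, let $\bar\ell_v$ be the average of $\ell_f$ over paths through $v$. Two independent uniform paths through $v$ agree at level $l\ge k$ with probability $M_k/M_l$. Hence
\[
\E_0\bar\ell_v^{\,2}\le M_k\sum_{l\ge0}\frac{\exp(2^l/100)}{M_l}\le\frac{M_k}9 .
\]
By two applications of the Cauchy--Schwarz inequality, any guess $\hat v$ of the true level-$k$ node is correct with probability
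\[
\frac1{M_k}\sum_v\E_0[\bar\ell_v\one\{\hat v=v\}]\le\frac1{3\sqrt{M_k}}\sum_vP_0(\hat v=v)^{1/2}\le\frac13 .
\]

In each tree and at each level $k\le r$, let $\hat v$ maximize $\tilde f$ over the nodes of that level. If $\hat v$ differs from the true node $v$, then $\tilde f(\hat v)\ge\tilde f(v)$ forces
\[
\{\tilde f(v)-\tfrac12\}^2+\tilde f(\hat v)^2\ge\tfrac18 .
\]
Let $D$ be the sum of $\mu_k$ over all wrong guesses, and put $\bar D=V\sum_{k\le r}\mu_k$. We have shown that $\|\tilde f-f_0\|^2\ge D/8$ and $\E[\bar D-D]\le\bar D/3$. Since $D\le\bar D$, Markov's inequality gives $\P(D\ge\bar D/3)\ge\frac12$. By \eqref{e:discrete}, $\bar D\ge\Psi_b(x)/3200$. Thus $\|\tilde f-f_0\|^2\ge\Psi_b(x)/76800$ with probability at least $\frac12$ on average over $f_0$, and hence for some $f_0$. \qed

\section{Proof of Theorem~\ref{t:dnn}}

Constants here depend only on $p,d,H,B$. We begin with the counting argument of Goldberg and Jerrum (1995), keeping track of the number of points.

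\begin{lemma}\label{l:count}
Fix points $x_1,\dots,x_N$ and thresholds $t_1,\dots,t_G$. As $F$ ranges over the unclipped networks of depth $L$ and width $H$, the array $(\one\{F(x_i)>t_l\})_{i,l}$ takes at most $\exp\{CL(L+\log(NG))\}$ values.
\end{lemma}

\begin{proof}
There are $w\le CL$ weights. Fix a point and one of the $2^{HL}$ on/off patterns of the hidden units. With this pattern frozen, the $HL$ pre-activations and the $G$ differences between the output and a threshold are polynomials in the weights of degree at most $L+1$. This gives $m=N2^{HL}(HL+G)$ polynomials in all. Knowing which are positive determines the true pattern at each point, layer by layer, and then determines the array.

By Bartlett et al.\ (2019, Lemma 17), $m\ge w$ polynomials of degree at most $D$ in $w$ variables have at most $2(2emD/w)^w$ positivity patterns. Repeating polynomials if $m<w$ and taking logarithms proves the claim.
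\end{proof}

\subsection{Upper bound}

Conditions~\ref{c:curv} and~\ref{c:lip} hold with $c_1=c_2=1$, $K_n=2(1+B)$ and $\mathcal Z_n=[-1,1]^{d+1}$. Thus $\tau_n=\P(\mathcal E_n)=0$. Clipping does not increase the distance to $f_0$, so (KL) gives $\alpha_n\le CL^{-4p/d}$. For $L<L_0$, the zero function gives the same bound.

Apply Lemma~\ref{l:count} to a grid of $O(n)$ thresholds in $[-B,B]$ that includes the endpoints and has mesh at most $1/n$. Clipped networks with the same array differ by at most $1/n$ at each point. The class $\G$ used in \eqref{e:basic} therefore satisfies the hypothesis of Lemma~\ref{l:one} with $\nu=1$ and $h\le CL(L+\log n)\le2CL^2$. By \eqref{e:split} and (B2),
\[
\E\Delta\le C\{aL^2+nb(a)\}\qquad\text{for every }a\in\N .
\]
Minimize over $a$ and use \eqref{e:basic}, noting that $\theta_n\le1/n\le\psi_b(L^2/n)$. This proves (i).

\subsection{Lower bound}

For each $N\in\N$, choose grid points $v_0,\dots,v_N\in[-1,1]^d$ at mutual distance at least $cN^{-1/d}$. Put a rescaled smooth bump at each point, with disjoint supports. For a small constant $c_*>0$ and any signs $\omega_0,\dots,\omega_N$, this gives $f_\omega\in\mathcal H^p$ with $f_\omega(v_i)=\omega_ic_*N^{-p/d}$.

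\paragraph{Approximation error.}
Take $N=\lceil C_1L^2\rceil$. If $C_1$ is large, Lemma~\ref{l:count} shows that the networks have fewer than $e^{N/8}$ positivity patterns on $v_1,\dots,v_N$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sign vectors. So some $\omega$ disagrees with every network at more than $N/4$ of these points. Let the $X_t$ be i.i.d.\ uniform on $v_1,\dots,v_N$, and let $Y_t=f_\omega(X_t)$. Every network then has squared error at least $c_*^2N^{-2p/d}/4$. Hence
\begin{equation}\label{e:applow}
R_n(L)\ge cL^{-4p/d}.
\end{equation}

\paragraph{Stochastic error.}
We exploit the ability of the network to fit noise, as Fan, Gu and Zhou (2024) do for heavy-tailed errors. Let $N=\min\{\lfloor c'L^2\rfloor,n\}$ for a small constant $c'\in(0,1]$. For bounded $L$, \eqref{e:applow} already proves (ii). We may thus assume $L>L_0$ and $N\ge512$.

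If $c'$ is small, (KL) gives for each $\omega$ a network $F$ of depth $L-1$ whose uniform distance to $f_\omega$ is less than $c_*N^{-p/d}$. Then $\omega_iF(v_i)>0$ for all $i$. One further layer computes $\frac18\{(\Lambda F)_+-(\Lambda F-1)_+\}$. Taking $\Lambda$ large, we see that $\mathcal N(L,H,B)$ realizes every $\{0,\frac18\}$-valued assignment on $v_0,\dots,v_N$.

Use the process of Appendix~\ref{s:process} with a single level, $a=s(N/n)$ and $\pi=N/(4n)$. Then $1\le a\le n$ and $a\pi\le b(a-1)/4$, so \eqref{e:budget} holds. Let a mark consist of a uniform point of $\{v_1,\dots,v_N\}$ and an independent fair sign. The regression function is $f_0=0$, and
\begin{equation}\label{e:mass}
\frac{3a}{16n}\le\P(X_t=v_i)\le\frac a{4n},\qquad 1\le i\le N .
\end{equation}

Let $n_i$ be the number of $t\le n$ with $X_t=v_i$, and let $T_i$ be the sum of the corresponding $Y_t$. Of the $n+a-1\le2n$ slots that meet the sample, let $k_i$ be located at $v_i$. Suppose these are observed $e_1,\dots,e_{k_i}$ times, so that $0\le e_l\le a$ and $\sum_le_l=n_i$. Given everything except the signs, $T_i$ has the law of $\sum_l\varepsilon_le_l$. By \eqref{e:mass},
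\[
\E T_i^2\le a\,\E n_i\le a^2/4 .
\]
The variable $k_i$ is binomial with mean at most $\frac12$, so $\E(k_i-1)_+\le\E\binom{k_i}2\le\frac18$. By symmetry and Jensen's inequality, with an empty maximum equal to zero,
\[
\E(T_i)_+=\tfrac12\E|T_i|\ge\tfrac12\E\max_le_l\ge\tfrac12\{\E n_i-a\,\E(k_i-1)_+\}\ge a/32 .
\]

For any $f$, we have $n\{Q_n(0)-Q_n(f)\}=\sum_t\{2Y_tf(X_t)-f(X_t)^2\}$. Compare $\hat f_L$ with the network that vanishes at $v_0$ and equals $\frac18\one\{T_i>0\}$ at $v_i$. Since $n\theta_n\le1$,
\[
2\sum_{i=1}^N\hat f_L(v_i)T_i\ge\sum_{i=1}^N\Big\{\frac{(T_i)_+}4-\frac{n_i}{64}\Big\}-1 .
\]
The right side has expectation at least $Na/256-1\ge Na/512$. By the Cauchy--Schwarz inequality, the left side has expectation at most $a\{N\,\E\sum_i\hat f_L(v_i)^2\}^{1/2}$. Hence $\E\sum_i\hat f_L(v_i)^2\ge N/512^2$, and \eqref{e:mass} gives $R_n(L)\ge caN/n$.

By definition of $a$, $b(a)<(a+1)N/n$, so $\psi_b(N/n)\le3aN/n$. If $N=n$, then $\psi_b(N/n)\ge1$. Otherwise $N\ge c'L^2/2$, and so $\psi_b(N/n)\ge(c'/2)\psi_b(L^2/n)$. In both cases $R_n(L)\ge c\min\{1,\psi_b(L^2/n)\}$. Together with \eqref{e:applow}, this proves (ii). \qed

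\begin{thebibliography}{99}
\small
\bibitem{AC} Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Annals of Statistics} 36.
\bibitem{BG} Barrera, D. and Gobet, E. (2021). Generalization bounds for nonparametric regression with $\beta$-mixing samples. arXiv:2108.00997.
\bibitem{BHLM} Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research} 20.
\bibitem{Be} Berbee, H. C. P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.
\bibitem{BN} Brock, T. and Nagler, T. (2026). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.
\bibitem{Br} Brown, C. (2024). Statistical properties of deep neural networks with dependent data. arXiv:2410.11113.
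\bibitem{DM} Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.
\bibitem{De} Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. \emph{Journal of Multivariate Analysis} 12.
\bibitem{FGZ} Fan, J., Gu, Y. and Zhou, W.-X. (2024). How do noise tails impact on deep ReLU networks? \emph{Annals of Statistics} 52.
\bibitem{FLM} Farrell, M. H., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. \emph{Econometrica} 89.
\bibitem{GJ} Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.
\bibitem{Ha} Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A} 69.
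\bibitem{KR} Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability} 33.
\bibitem{KL} Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Annals of Statistics} 49.
\bibitem{KFK} Kurisu, D., Fukami, R. and Koike, Y. (2025). Adaptive deep learning for nonlinear time series models. \emph{Bernoulli} 31.
\bibitem{LRS} Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Conference on Learning Theory}.
\bibitem{MN} Massart, P. and N\'ed\'elec, \'E. (2006). Risk bounds for statistical learning. \emph{Annals of Statistics} 34.
\bibitem{OB} Ou, W. and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.
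\bibitem{St} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10.
\bibitem{Yu} Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability} 22.
\bibitem{Zi} Ziemann, I., Tu, S., Pappas, G. J. and Matni, N. (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
\end{thebibliography}

\end{document}
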